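# Clustering Matches Every Consistent Classifier in Gaussian Grouped Panels, and the Cost of Unknown Stationary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible weighted $K$-means estimates its weight from a preliminary partition, so its theory presumes that the groups can be found without the weight. We show that this circularity can be removed in Gaussian panels with a fixed number of non-negligible groups and a common error covariance. Suppose that some rule, trained on $(1-\varepsilon)n$ units with *known* memberships, has a vanishing error probability $p\ge 2^{-n^{1/4}}$. Then an exhaustive-search rule, trained on $n$ units with *unknown* memberships, has error probability at most $40p$ up to relabeling, with probability tending to one. The training rule, the number of periods $T$, the centroids and the covariance are all arbitrary.

We use this result to determine the cost of unknown stationary dependence. The benchmark knows the covariance and uses the first $T-m+1$ periods. Let $T/(2nm)\to\gamma$, let $(\log T)^3$ and the log condition number be $o(n)$, and let the benchmark error exponent diverge. If $\gamma<1$, any fraction of that exponent below $1-\gamma$ is attainable. When $T=o(n\log n)$, the minimax threshold for exact recovery is $(1-\gamma)\Delta^2=8\log n$, where $\Delta$ is the benchmark separation. If $\gamma>1$, no estimator improves on guessing in the worst case.

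**JEL Classification:** C14, C23, C38

**Keywords:** Exact recovery, Grouped fixed effects, $K$-means clustering, Minimax misclassification, Toeplitz covariance matrix

## 1 Introduction

Since Bonhomme and Manresa (2015), $K$-means has been a standard way to recover latent groups from panel data. Under serial dependence, units should be compared in the Mahalanobis distance. Zhang, Kao and Hwang (2025; ZKH hereafter) make this feasible by banding the residual covariance of a first, unweighted $K$-means. The main contribution of this paper is to show that, with Gaussian errors, any weighting scheme that classifies consistently when the memberships are known can be matched without them, and without an initial partition.

The two-step approach is circular. The groups are needed to estimate the weight, and the weight may be needed to find the groups. ZKH resolve this by assuming that the covariance is well conditioned and that unweighted $K$-means already recovers every membership (their Assumptions 1 and 6). Their theory therefore does not reach the designs in which weighting is indispensable. Nor does it say how much of the gain from a known covariance can be obtained in practice.

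We separate the two unknowns. The first is the memberships. Take any rule that turns units with known memberships into a classifier; it need not be linear. If its error probability vanishes, at any rate no faster than $2^{-n^{1/4}}$, Theorem 1 matches it within a constant factor without using a single membership. The price is an arbitrarily small fraction of additional units and an exhaustive search. The theorem assumes independent Gaussian units, a common covariance, and a fixed number of groups with probabilities bounded below. It imposes nothing on $T$, the centroids or the covariance. Upper bounds for consistent classification in any such model thus become upper bounds for clustering.

The construction trains the rule on every possible partition and checks the results on held-out units, whose memberships are also unknown. Suitable linear combinations of Gaussian units are exact new draws from a group, and the checks are run on these synthetic units. Two difficulties arise. There are exponentially many partitions but few held-out units, so a false partition must be rejected with overwhelming probability. We obtain this from a packing argument that applies to arbitrary classifiers. In addition, the error to be certified may be far below $1/n$. We handle this by hypercontractivity.

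The second unknown is the dependence. We assume that it is stationary, with no mixing or smoothness condition, and that $(\log T)^3$ and the log condition number are $o(n)$. The benchmark knows the covariance but gives up the last $m-1$ periods. Provided that its error exponent diverges and $\gamma=\lim T/(2nm)<1$, Theorem 4 attains any fraction of that exponent below $1-\gamma$. Theorem 5 shows that the factor $1-\gamma$ is minimax sharp when the squared separation dominates $T/n$ and lies below the exact recovery threshold. It also shows that clustering is impossible in the worst case when $\gamma>1$. In this sense, unknown stationary dependence costs $T/(2n)$ periods.

This paper builds on the literature on Gaussian mixtures. For a known covariance, Giraud and Verzelen (2019), Ndaoud (2022) and Chen and Yang (2021) derive error exponents and recovery thresholds, and the first two relate them to the supervised problem. For an unrestricted unknown covariance, Chen and Zhang (2024) attain the oracle exponent in low dimension. Davis, Díaz and Wang (2021) attain it by exhaustive search when $n/(T\log n)\to\infty$. Huang and Gu (2025) show that it can be unattainable when $T\gg n$. Each of these works analyzes a particular model and estimator. Ashtiani et al. (2020) give a general reduction from mixtures to their components by searching over subsamples, but it requires the components to be learnable in total variation, which classification does not. Judging a partition by a cross-validated classifier is an idea of Tibshirani and Walther (2005). Our use of hypercontractivity follows Klartag and Regev (2011).

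The supervised weight in Section 3 comes from array processing. It is the forward–backward smoothed covariance (Pillai and Kwon, 1989). Loss factors of the form $1-\gamma$ go back to Reed, Mallett and Brennan (1974), and the factor two from time reversal to Nitzberg (1980). Loubaton (2016) and Pham, Loubaton and Vallet (2016) study smoothed covariances under white noise. We need the behavior of this estimator under general Toeplitz covariances, and derive it from Bandeira, Boedihardjo and van Handel (2023).

Section 2 states the general result and Section 3 treats stationary errors. Section 4 describes the clustering rule, and Section 5 concludes. All proofs are in the Appendix.

## 2 Asymptotics for Clustering with an Arbitrary Training Rule

We study the grouped panel model without covariates,

$$y_i=\alpha_{g_0(i)}+v_i\in\mathbb R^T,\qquad i\in\{1,\dots,n\}. \tag{1}$$

Limits are taken as $n\to\infty$. The dimension $T$, the centroids $\alpha_g$, the group probabilities and the covariance may all depend on $n$. Random centroids that are independent of the memberships and errors are covered by conditioning on them.

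**Assumption 1** *The number of groups $G\ge2$ and a constant $\pi_0>0$ are fixed and known. The pairs $(g_0(i),v_i)$ are i.i.d., $P(g_0(i)=g)=\pi_g\ge\pi_0$, and $v_i\sim N(0,\Sigma_T)$ is independent of $g_0(i)$.*

A *classifier* is a measurable map $f:\mathbb R^T\to\{1,\dots,G\}$. With $v\sim N(0,\Sigma_T)$ a new error, define

$$\operatorname{err}(f)=\max_g P_v\{f(\alpha_g+v)\ne g\},\qquad \operatorname{err}^*(f)=\min_\varphi\operatorname{err}(\varphi\circ f),$$

where $\varphi$ ranges over permutations. A *training rule* $\mathcal A$ is a measurable map from $N$ units and their memberships to a classifier. We write $f_{\mathcal A}$ for its output when it is given the true memberships. An example is the weighted $K$-means assignment built from the group means and the banded residual covariance of Bickel and Levina (2008).

**Theorem 1** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. Let $\mathcal A$ be any training rule with $N\le(1-\varepsilon)n$. The procedure in Section 4 uses only $\mathcal A$, $G$, $\pi_0$, $\varepsilon$ and $y_1,\dots,y_n$, and returns a classifier $\hat f$. If $p_n\to0$, $p_n\ge2^{-n^{1/4}}$ and*

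$$P\{\operatorname{err}(f_{\mathcal A})\le p_n\}\to1, \tag{2}$$

*then*

$$P\{\operatorname{err}^*(\hat f)\le40\,p_n\}\to1.$$

The procedure does not know $p_n$. The theorem holds along every sequence of designs, and hence uniformly over any class of designs on which (2) holds uniformly. In the other direction, a supervised rule can always ignore its memberships. The two problems therefore have the same attainable vanishing error rates, apart from the constant, the fraction $\varepsilon$ and the relabeling.

The classifier $\hat f$ is the output of $\mathcal A$ on some partition. If $\mathcal A$ is a weighted $K$-means assignment, then so is $\hat f$. No condition such as Assumption 6 of ZKH is needed, and heteroskedasticity over time is unrestricted.

Cross-fitting turns $\hat f$ into an estimate of the memberships in the sample. Define the misclassification rate

$$\ell(\hat g)=\min_\varphi\frac1n\sum_{i=1}^n1\{\varphi(\hat g(i))\ne g_0(i)\}.$$

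**Corollary 2** *Let Assumption 1 hold, let $N\le(1-\varepsilon)n$, and suppose that (2) holds for some $p_n\to0$. There is an estimator $\hat g$, based on the same inputs as $\hat f$, with $\ell(\hat g)=O_p(p_n)$. If $np_n\to0$, then $P\{\ell(\hat g)=0\}\to1$.*

**Remark 1** *Some restriction on the error law is necessary. If $y_i$ is uniform on $\{-1,1\}^2$, either coordinate could be the group effect and the other the error. Classification is then perfect and clustering is impossible. Known memberships also matter at bounded separations, where the error does not vanish (Lelarge and Miolane, 2019).*

## 3 Feasible Weighted K-means under Stationary Dependence

By Theorem 1, we may design the weight as if the memberships were known. Fix $m\in\{1,\dots,T\}$ and set $d=T-m+1$. For $x\in\mathbb R^T$, let $x_{(s)}=(x_{s+1},\dots,x_{s+d})'$. Let $J$ be the matrix that reverses the order of $d$ coordinates, and define

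$$\Gamma(x)=\frac1{2m}\sum_{s=0}^{m-1}\left(x_{(s)}x_{(s)}'+Jx_{(s)}x_{(s)}'J\right).$$

For stationary errors, $\Gamma(v_i)$ is positive semidefinite and unbiased for $\Sigma_d$, the leading $d\times d$ block of $\Sigma_T$. Write $\kappa=\lambda_{\max}(\Sigma_T)/\lambda_{\min}(\Sigma_T)$.

**Assumption 2** *(a) $T/(2nm)\to\gamma\in[0,\infty]$ and $(\log T)^3=o(n)$. (b) $\Sigma_T$ is a positive definite Toeplitz matrix, and either $m=1$ or $\log\kappa=o(n)$.*

Part (b) permits condition numbers that grow as any power of $T$. Such growth arises with long memory, with roots near unity, and with errors that have been differenced to remove unit effects. All of these violate the eigenvalue bounds in ZKH.

**Lemma 3** *Let Assumption 2 hold with $\gamma<1$, let $v_i$ be i.i.d. $N(0,\Sigma_T)$, and put $S=n^{-1}\sum_{i=1}^n\Sigma_d^{-1/2}\Gamma(v_i)\Sigma_d^{-1/2}$. All eigenvalues of $S$ lie within $o_p(1)$ of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. For any deterministic unit vectors $u=u_n$,*

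$$u'S^{-1}u\to_p(1-\gamma)^{-1},\qquad u'S^{-2}u\to_p(1-\gamma)^{-3}.$$

Thus each unit is worth $2m$ independent observations, whatever the spectrum.

The training rule is as follows. Set aside $\lceil\sqrt N\rceil$ units and compute their group means $\bar\alpha_g$. From the remaining units, compute group means $\hat\alpha_g$ and let $\hat\Sigma$ be the average of $\Gamma(y_i-\hat\alpha_{g_0(i)})$. Using the first $d$ periods of every vector, say that $g$ beats $h$ at $y$ if

$$(\hat\alpha_g-\hat\alpha_h)'\hat\Sigma^{-1}\{y-(\bar\alpha_g+\bar\alpha_h)/2\}>0. \tag{3}$$

Assign $y$ to the group that beats all others. If there is none, or if (3) is undefined, assign it to group 1. This is the weighted $K$-means comparison with an independently estimated midpoint.

Let $\Delta_{gh}^2=(\alpha_g-\alpha_h)_{(0)}'\Sigma_d^{-1}(\alpha_g-\alpha_h)_{(0)}$, and define the benchmark exponent

$$\mathcal E=\min_{g\ne h}\frac{\Delta_{gh}^4}{8\{\Delta_{gh}^2+(\pi_g^{-1}+\pi_h^{-1})d/n\}}.$$

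For balanced groups, $\mathcal E=\log n$ is the sharp recovery threshold with $d$ periods and a known covariance (Ndaoud, 2022; Chen and Yang, 2021). When the squared separations dominate $T/n$, $\mathcal E$ is asymptotic to the Bayes exponent $\min_{g\neq h}\Delta_{gh}^2/8$.

**Theorem 4** *Let Assumptions 1 and 2 hold with $\gamma<1$, and let $\mathcal E\to\infty$. Fix $\varepsilon\in(0,1-\gamma)$. Apply Corollary 2 to the rule (3) with $N=\lfloor(1-\varepsilon/2)n\rfloor$. Then*

$$P\{\ell(\hat g)\le\exp(-(1-\gamma-\varepsilon)\mathcal E)\}\to1.$$

The choice $m=\lceil T/\sqrt n\rceil$ gives $\gamma=0$ and discards a vanishing fraction of the periods. If those periods carry a vanishing share of each separation, we get arbitrarily close to the exponent for a known covariance and all $T$ periods.

The next result shows that the loss cannot be avoided in general. Let $\mathcal P(\Delta)$ be the set of designs with $\pi_g=1/G$, a Toeplitz covariance with $\kappa\le(nT\Delta)^{C_*}$, and $\min_{g\ne h}\Delta_{gh}\ge\Delta$. Here $C_*$ is a sufficiently large absolute constant.

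**Theorem 5** *Let Assumptions 1 and 2(a) hold, let $\Delta\to\infty$, and fix $\varepsilon>0$. Let $\hat g$ be any estimator. It may use all $T$ periods and the true centroids.*

*(a) If $\gamma<1$ and $(1-\gamma+\varepsilon)\Delta^2\le8\log n$, then*

$$\sup_{\mathcal P(\Delta)}P\{\ell(\hat g)>\exp(-(1-\gamma+\varepsilon)\Delta^2/8)\}\to1.$$

*(b) If $\gamma>1$, then $\sup_{\mathcal P(\Delta)}P\{\ell(\hat g)>1-1/G-\varepsilon\}\to1$.*

For $\gamma<1$, Theorems 4 and 5 give the exact minimax exponent $(1-\gamma)\Delta^2/8$ when $\Delta^2\gg T/n$ and $\Delta$ lies below the recovery threshold. If $T=o(n\log n)$, that threshold is

$$(1-\gamma)\Delta^2=8\log n.$$

With $m=1$, the benchmark uses the whole panel and the efficiency is $1-T/(2n)$. We do not claim that the factor $1-\gamma$ is sharp when $\Delta^2=O(T/n)$.

## 4 Computation of the Clustering Rule

Suppose that a labeling $z$ is correct on a set of units. Take weights with $\sum u_i^2=1$ that sum to one over the units labeled $g$ and to zero over each other label. Then the *synthetic unit* $\sum u_iy_i$ is distributed exactly as $N(\alpha_g,\Sigma_T)$.

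The procedure uses three ingredients that are specified in the Appendix:

- an integer $b_0$, which depends on $(G,\pi_0,\varepsilon)$;
- finite sets $\mathcal U^+,\mathcal U^-\subset\mathbb R^{2b_0}$ of such weights, given by Lemma 8 with $b=b_0$;
- the block size $b(q)=\lceil C_1(1+\log(1/q))^2\rceil$, with $C_1$ from Lemma 9.

It has three steps.

1. Put $K=\lceil2/\varepsilon\rceil$. Discard fewer than $K$ units so that $K$ divides $n$, and form equal folds $F_1,\dots,F_K$. For each $z\in\{1,\dots,G\}^n$ and each $k$, let $f_k^z$ be the output of $\mathcal A$ on the first $N$ units outside $F_k$, with memberships $z$.

2. Call $z$ *certified at level $p$* if, for every $k$, the classifier $f=f_k^z$ and the units in $F_k$ satisfy the following conditions.

   **(C1)** Every label is used at least $\pi_0n/(2K)$ times, and $f(y_i)\ne z_i$ for at most $\sqrt p\,n/K$ units.

   **(C2)** For each $g\ne h$, consider all ordered lists of $2b_0$ distinct units, the first $b_0$ labeled $g$ and the others labeled $h$. A list passes if $f(\sum u_iy_i)=g$ for all $u\in\mathcal U^+$ and $f(\sum u_iy_i)=h$ for all $u\in\mathcal U^-$. At most a fraction $\sqrt p$ of the lists fail.

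   **(C3)** For each $g$ and each $b\in\{3,\dots,b(p)\}$, cut the units labeled $g$ into consecutive blocks of size $b$ and drop the remainder. A block passes if $P_u\{f(\sum u_iy_i)\ne g\}\le10p$, where $u$ is uniform on $\{u\in\mathbb R^b:\sum u_i=\sum u_i^2=1\}$. At least half of the blocks pass.

3. Among the levels $p=2^{-j}$, $1\le j\le n^{1/4}$, take the smallest at which some $z$ is certified. Return $\hat f=f_1^z$ for the lexicographically first such $z$. If there is none, return a constant classifier.

Condition (C2) excludes partitions that cut a true group in two. Conditions (C1) and (C3) then exclude partitions with smaller and smaller numbers of mistakes.

The search is exponential in $n$. This appears unavoidable at the present level of generality. For an unrestricted covariance and $T\ll n\ll T^2$, classification is easy, whereas Davis, Díaz and Wang (2021) give evidence that clustering is computationally hard.

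## 5 Conclusion

In Gaussian grouped panels with a common covariance and a fixed number of non-negligible groups, every consistent classifier can be matched without observing memberships. The statistical problem in feasible weighted $K$-means thereby reduces to estimating the weight from correctly grouped data. For stationary errors satisfying Assumption 2, this reduction and a lower bound identify the efficiency $1-T/(2nm)$, which is sharp in the range described after Theorem 5. Non-Gaussian errors, covariates and fast algorithms for particular covariance models remain open.

## 6 Appendix

### 6.1 Technical lemmas

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The first two lemmas are known.

**Lemma 6 (Nelson, 1973)** *If $X$ and $\tilde X$ are jointly Gaussian, each $N(\alpha,\Sigma)$, with cross-covariance $\rho\Sigma$, then $P(X\in A,\tilde X\in A)\le P(X\in A)^{2/(1+|\rho|)}$ for every Borel set $A$.*

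**Lemma 7 (Theorems 2.1 and 2.8 in Bandeira et al., 2023)** *Let $X=A_0+\sum_k\xi_kA_k$, where the $A_k$ are symmetric $D\times D$ matrices and the $\xi_k$ are i.i.d. $N(0,1)$. Let $X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$, where $(s_k)$ is a free semicircular family with trace $\tau$. Put $\sigma^2=\|\sum_{k\ge1}A_k^2\|$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}X)\|$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C\{(v\sigma)^{1/2}(\log D)^{3/4}+vt\}$ of the spectrum of $X_{\rm free}$. For $\operatorname{Im}\zeta>0$,*

$$\|E(\zeta-X)^{-1}-(\mathrm{id}\otimes\tau)(\zeta-X_{\rm free})^{-1}\|\le v^2\sigma^2(\operatorname{Im}\zeta)^{-5}.$$

The next lemma is the key step for Theorem 1. It says that no classifier can make a single Gaussian group look like two, except with a probability that decays faster than exponentially in $b$. Let $\iota\in\mathbb R^{2b}$ be the vector of ones, and let $a$ have $b$ entries $1$ followed by $b$ entries $-1$.

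**Lemma 8** *For $b\ge10$, there are finite sets $\mathcal U^\pm$ of unit vectors $u$ with $u'\iota=1$ and $u'a=\pm1$ that have the following property. If the $2b$ rows of $Y$ are i.i.d. Gaussian vectors of any dimension, and $A^+,A^-$ are disjoint Borel sets, then*

$$P\{Y'u\in A^+\ \forall u\in\mathcal U^+,\quad Y'u\in A^-\ \forall u\in\mathcal U^-\}\le(2b/9)^{-(b-1)}.$$

**Proof.** The sphere of radius $\sqrt{2b}$ in $\iota^\perp$ projects onto a ball of the same radius in $\mathbb R^{2b-2}$. By comparing volumes, it contains points $a_1,\dots,a_M$ at mutual distance at least 3, with $M\ge(2b/9)^{b-1}$. Choose orthogonal matrices with $O_j\iota=\iota$ and $O_ja=a_j$. For $j\ne l$, put

$$u_{jl}=\frac{\iota}{2b}+\frac{2(a_j-a_l)}{\|a_j-a_l\|^2}+r_{jl},$$

where $r_{jl}$ is orthogonal to $\iota,a_j,a_l$ and makes $\|u_{jl}\|=1$. This is possible because $1/(2b)+4/9<1$. We have $u_{jl}'\iota=1$, $u_{jl}'a_j=1$ and $u_{jl}'a_l=-1$.

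Set $\mathcal U^+=\{O_j'u_{jl}\}_{j\ne l}$ and $\mathcal U^-=\{O_l'u_{jl}\}_{j\ne l}$. Let $B_j$ be the event in the statement with $O_j'Y$ in place of $Y$. Since $O_j'Y$ has the law of $Y$, all $B_j$ have the probability that we want to bound. On $B_j$ we have $Y'u_{jl}\in A^+$, while on $B_l$ we have $Y'u_{jl}\in A^-$. The $M$ events are therefore disjoint. ∎

**Lemma 9** *Let the $b$ rows of $Y$ be i.i.d. $N(\alpha,\Sigma)$, and let $A$ have probability $q>0$ under that law. Put $R=P_u(Y'u\in A)$, with $u$ as in (C3). There is an absolute constant $C_1\ge3$ such that $P(R\ge q/2)\ge0.9$ whenever $b\ge C_1(1+\log(1/q))^2$.*

**Proof.** We have $ER=q$. For independent copies $u,\tilde u$, the correlation $\rho=u'\tilde u$ equals $1/b+(1-1/b)\omega$, where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{b-1}$. Hence $\sqrt b\,\rho$ is sub-Gaussian uniformly in $b$. By Lemma 6,

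$$ER^2\le q^2E\exp\{2|\rho|\log(1/q)\}\le(41/40)q^2$$

if $C_1$ is large. Chebyshev's inequality finishes the proof. ∎

**Lemma 10** *Let $Z$ be a sequence of centered Gaussian $D_1\times D_2$ matrices with*

$$\|EZZ'-I\|\to0,\quad\|EZ'Z-\gamma I\|\to0,\quad\|\operatorname{Cov}(\operatorname{vec}Z)\|\log^3(D_1+D_2)\to0,$$

*where $0\le\gamma<1$. Then $ZZ'$ satisfies the conclusions stated for $S$ in Lemma 3. Also, $w'Z'(ZZ')^{-1}Zw\to_p\gamma$ for deterministic unit vectors $w$.*

**Proof.** Write $Z=\sum\xi_kB_k$. Realize $s_k=l_k+l_k^*$ with creation operators satisfying $l_j^*l_k=1\{j=k\}$. Then

$$Z_{\rm free}^*=\sum B_k'\otimes l_k+\sum B_k'\otimes l_k^*.$$

The first summand $W$ satisfies $W^*W=EZZ'\otimes1$, and the second has norm $\|EZ'Z\|^{1/2}$. So the spectrum of $Z_{\rm free}Z_{\rm free}^*$ is within $o(1)$ of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

By a Schur complement, the part of the spectrum of $\begin{pmatrix}I&Z\\Z'&-I\end{pmatrix}$ above $-1$ is $\{\sqrt{1+x}:x\in\operatorname{sp}(ZZ')\}$. The same holds for its free version. Lemma 7 now gives the eigenvalue bound.

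Next put $X=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}$. Each $(\mathrm{id}\otimes\tau)X_{\rm free}^{2j}$ is a sum, over noncrossing pairings, of nested products of the bounded map $B\mapsto E[XBX]$. Odd moments vanish. This map sends $\operatorname{diag}(xI,yI)$ to $\operatorname{diag}(yI,\gamma xI)+o(1)$ in norm. The two diagonal blocks of each moment therefore approach scalar matrices that depend only on $\gamma$. As for a matrix with i.i.d. entries, the scalars are the moments of the Marchenko–Pastur law $\mu_\gamma$ and of $(1-\gamma)\delta_0+\gamma\mu_\gamma$. Here $\mu_0=\delta_1$.

Lemma 7 transfers the resulting limits to the expected resolvent of $X$. By the Gaussian Poincaré inequality, each unit quadratic form of the resolvent has variance $O(\|\operatorname{Cov}(\operatorname{vec}Z)\|)\to0$. Thus the spectral measures of $ZZ'$ at $u$ and of $Z'Z$ at $w$ converge in probability to these two laws. The eigenvalue bound allows us to integrate $x^{-1}$, $x^{-2}$ and $1\{x>0\}$. Finally, $\int x^{-1}d\mu_\gamma=(1-\gamma)^{-1}$ and $\int x^{-2}d\mu_\gamma=(1-\gamma)^{-3}$. ∎

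The last lemma is proved by counting concentrated functions, in the manner of Landau (1967).

**Lemma 11** *Let $\mu$ be a measure on $[0,\pi]$ of mass at most one. Suppose that $\|c\|_\infty^2\le e^L\int c^2d\mu$ for all cosine polynomials $c$ of degree below $D$, where $e^L\ge4D$. Let $c_1,\dots,c_D$ be an orthonormal basis of these polynomials in $L^2(\mu)$, and put $d\nu=\sum_jc_j^2\,d\mu$. For $\eta\in(0,1/2)$ and every unit vector $a\in\mathbb R^m$,*

$$\left|\int\Big|\sum_{s=0}^{m-1}a_se^{is\theta}\Big|^2d\nu(\theta)-D\right|\le C(\eta D+mL/\eta^2).$$

**Proof.** We first show that, for every interval $I\subset[0,\pi]$,

$$|\nu(I)-D|I|/\pi|\le C(\eta D|I|+L/\eta). \tag{4}$$

Note that $\nu(I)$ is the trace of the form $c\mapsto\int_Ic^2d\mu$, whose eigenvalues lie in $[0,1]$. So (4) is trivial unless $\eta D$ exceeds a large multiple of $L$, which we now assume.

Put $k=\lfloor\eta D\rfloor$. The $\lceil4L\rceil$-th power of a normalized Dirichlet kernel gives an even trigonometric polynomial $\psi$ of degree at most $k$. It satisfies $\psi(0)=1$ and $|\psi|\le1$, and $|\psi|\le e^{-4L}$ at distance at least $r=CL/k$ from $2\pi\mathbb Z$. For an integer $M$, let $\theta_j=2\pi j/(2M+1)$, and let $\Lambda$ be the Dirichlet kernel of degree $M$ normalized by $\Lambda(0)=1$.

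For the lower bound, take $M=D-1-k$. Consider the span of

$$(\psi\Lambda)(\theta-\theta_j)+(\psi\Lambda)(\theta+\theta_j)$$

over the $\theta_j\in I$ at distance at least $r$ from the endpoints of $I$. The coefficients of an element $c$ are its values $c(\theta_j)$. Hence $|c|\le2De^{-4L}\|c\|_\infty$ on $[0,\pi]\setminus I$, and that set carries at most a fraction $1/D$ of $\int c^2d\mu$. It follows that $\nu(I)$ is at least the dimension of the span minus one. This gives $\nu(I)\ge(|I|-2r)(2M+1)/(2\pi)-2$.

For the upper bound, take $M=D+k$. Interpolating $x\mapsto c(x)\psi(\theta-x)$ on the full grid and setting $x=\theta$ gives

$$c(\theta)=\sum_{j=-M}^Mc(\theta_j)(\psi\Lambda)(\theta-\theta_j).$$

Suppose that $c$ vanishes at all grid points in $[0,\pi]$ within $r$ of $I$. Since $c$ is even, we get $|c|\le4De^{-4L}\|c\|_\infty$ on $I$, so $I$ carries at most a fraction $1/D$ of $\int c^2d\mu$. Counting the constraints gives $\nu(I)\le(|I|+2r)(2M+1)/(2\pi)+2$. This proves (4).

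Finally, let $F=|\sum a_se^{is\theta}|^2$. Then $\int_0^\pi F=\pi$ and $\int_0^\pi|F'|\le2\pi m$. Divide $[0,\pi]$ into $\lceil m/\eta\rceil$ equal intervals, and replace $F$ by its Lebesgue average on each. By (4), this changes $\int Fd\nu$ by at most $Cm(\eta D/m+L/\eta)$. Applying (4) again to the resulting step function completes the proof. ∎

### 6.2 Proofs of Main Results

**Proof of Theorem 1.** We first show that there is a constant $p_0>0$ such that, with probability tending to one,

$$\operatorname{err}^*(f_1^z)\le20p\quad\text{for every level }p\le p_0\text{ and every }z\text{ certified at level }p. \tag{5}$$

Condition on the true memberships. For fixed $z$, the classifier $f_k^z$ is independent of the units in $F_k$. We only need to consider $z$ that satisfy the size requirement in (C1).

The constants are chosen in the following order. Put $c_1=\pi_0/(40K)$. Choose $\eta_0\le\min\{1/(eG),\pi_0/2\}$ such that

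$$4\eta\log(1/\eta)\,b(\eta^{10K})\le c_1\quad\text{for all }\eta\le\eta_0. \tag{6}$$

Put $\theta=\eta_0/(KG^2)$. Then take $b_0$ large, and finally take $p_0$ small.

*Step 1: no true group is split.* Fix $z$. Suppose that, in some fold, one true group has at least $\theta n$ units labeled $g$ and at least $\theta n$ labeled $h\ne g$. For large $n$, lists drawn from these two sets make up at least a fraction $(\theta/2)^{2b_0}$ of the lists in (C2). If $p_0$ is small, certification requires that a fraction $U\ge1/2$ of them pass.

Given the data outside the fold, Lemma 8 shows that each such list passes with probability at most $1/M$, where $M=(2b_0/9)^{b_0-1}$. Put $r=\lfloor\theta n/b_0\rfloor$. As in Hoeffding (1963), $rU$ is the average, over orderings of the two sets, of the number of passes among $r$ disjoint lists. Jensen's inequality gives $EM^{rU}\le2^r$. Hence

$$P(U\ge1/2)\le(4/M)^{r/2}\le G^{-2n}$$

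for large $n$, once $b_0$ is large enough. This event does not depend on $p$. A union bound over $z$, the fold and the three group indices excludes all such splits.

If there is no split, map each true group to its most frequent label in $F_k$, and call this map $\varphi_k$. Call $i\in F_k$ *mismatched* if $z_i\ne\varphi_k(g_0(i))$. Each fold has fewer than $G^2\theta n=\eta_0n/K$ mismatches. By the size requirement in (C1), $\varphi_k$ is onto, and so is a permutation. The total number $w$ of mismatches is at most $\eta_0n$.

*Step 2: bounds for a fixed candidate.* Fix $z$ and permutations $\varphi_1,\dots,\varphi_K$ with $w$ mismatches. Put $e_k=\operatorname{err}(\varphi_k^{-1}\circ f_k^z)$. For $20p\le q<1$ and $w\,b(q)\le c_1n$, we claim that

$$P(z\text{ certified at level }p,\ e_k>q)\le\exp\{-c_1n/b(q)\}. \tag{7}$$

Condition on the data outside $F_k$, and take a group $g$ whose error exceeds $q$. In (C3), use the label $\varphi_k(g)$ and the block size $b(q)=O(\sqrt n)$. There are $B\ge10c_1n/b(q)$ blocks, and at most $w\le B/10$ of them contain a mismatch. By Lemma 9, the other blocks pass independently with probability at most $0.1$. Certification requires at least $0.4B$ of them to pass. This has probability at most $e^{-0.18B}$, which proves (7).

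Suppose next that $F_k$ contains $w_k\ge2\sqrt p\,n/K$ mismatches. Then (C1) requires $\varphi_k^{-1}\circ f_k^z$ to misclassify at least half of these fixed units. Therefore

$$P(z\text{ certified at level }p,\ e_k\le q)\le(2\sqrt q)^{w_k}. \tag{8}$$

*Step 3: the number of mismatches is small.* Put $\eta_1=p^{1/(20K)}$. Suppose that $\eta=w/n$ lies in $[\eta_1,\eta_0]$. Take $q=\eta^{10K}$ and a fold with $w_k\ge w/K$. For small $p_0$, we have $q\ge20p$ and $w_k\ge2\sqrt p\,n/K$. By (6), the bound (7) applies and is at most $\eta^{4w}$. The bound (8) is also at most $\eta^{4w}$.

The number of choices of $(z,\varphi_1,\dots,\varphi_K)$ with $w$ mismatches is at most

$$(G!)^K(eG/\eta)^w\le(G!)^K\eta^{-2w}.$$

So the probability that any candidate in this range is certified is at most

$$2(G!)^K\sum_{1\le w\le\eta_0n}(w/n)^{2w}=O(1/n).$$

*Step 4: the error is small.* There are at most $(G!)^K(eG/\eta_1)^{\eta_1n}$ candidates with $w<\eta_1n$. For small $p_0$,

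$$\eta_1\log(eG/\eta_1)\,b(p)\le c_1/2.$$

Apply (7) with $q=20p$ and $k=1$. The probability that one of these candidates is certified and has $e_1>20p$ is at most

$$(G!)^K\exp\{-c_1n/(2b(p))\}=O(e^{-c\sqrt n}).$$

Summing the bounds in Steps 3 and 4 over at most $n^{1/4}$ levels proves (5).

*Step 5: the truth is certified.* Choose a level $p\in[p_n,2p_n)$ and let $z=g_0$. By (2), with probability tending to one, all $K$ classifiers $f_k^z$ have error at most $p$. The size requirement in (C1) holds by the law of large numbers.

Given such a classifier, the expected failing fractions in (C1) and (C2) are at most $p$ and $(|\mathcal U^+|+|\mathcal U^-|)p$. By Markov's inequality, these two conditions fail with probability $O(\sqrt p)$. In (C3), each block passes independently with probability at least $0.9$, again by Markov's inequality. There are at least $c\sqrt n$ blocks for each of $O(\sqrt n)$ block sizes, so (C3) holds with probability tending to one.

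The selected level is therefore below $2p_n$, and (5) proves the theorem. ∎

**Proof of Corollary 2.** Put $\bar p=\max(p_n,n^{-2})$. Divide the units into a fixed number of nearly equal parts $H_0,H_1,\dots$, each of size at most $\varepsilon n/4$. For $k\ge1$, apply Theorem 1, with $\varepsilon/2$, to the units outside $H_0\cup H_k$. With probability tending to one, all resulting classifiers satisfy $\operatorname{err}^*(\hat f_k)\le40\bar p$.

Relabel each $\hat f_k$ to maximize its agreement with $\hat f_1$ on $H_0$. Each classifier errs on a fraction $o_p(1)$ of $H_0$, and each group occupies a non-negligible fraction. So the labels are correctly aligned with probability tending to one.

Classify $H_k$ by $\hat f_k$, and $H_0$ by $\hat f_1$. Independence and Markov's inequality give $\ell(\hat g)=O_p(\bar p)$. When $n\bar p\to0$, there are no errors with probability tending to one. This also covers the case $p_n<n^{-2}$. ∎

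**Proof of Lemma 3.** Both $\Sigma_d$ and $\Gamma(v_i)$ commute with $J$. It is therefore enough to treat each nonzero space $V_\pm=\{x:Jx=\pm x\}$ separately. Its dimension $D$ is $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$, so $D/(nm)\to\gamma$.

Take a $\Sigma_d$-orthonormal basis $\phi_1,\dots,\phi_D$ of this space. Let $X_i$ be the $D\times m$ matrix with entries $\phi_j'v_{i,(s)}$, and put $Z=(nm)^{-1/2}[X_1,\dots,X_n]$. The corresponding block of $S$ is $ZZ'$, and stationarity gives $EZZ'=I$. The covariance of $\operatorname{vec}X_i$ has $m$ identity diagonal blocks, so $\|\operatorname{Cov}(\operatorname{vec}Z)\|\le1/n$. By Lemma 10, it remains to show that

$$\|EX_1'X_1-DI\|=o(nm). \tag{9}$$

For $m=1$, the left side is zero.

Otherwise, scale the variance to one, so that $\lambda_{\min}(\Sigma_T)\ge1/\kappa$. By the Carathéodory–Toeplitz theorem, $\Sigma_T(t,s)=\int\cos((t-s)\theta)\,d\mu_0$ for a probability measure $\mu_0$ on $[0,\pi]$. For $x\in V_\pm$, we can write

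$$\Big|\sum_tx_te^{it\theta}\Big|=\rho(\theta)|c(\theta)|.$$

Here $x\mapsto c$ is a linear bijection onto the cosine polynomials of degree below $D$. The factor $\rho$ is $1$, $\sin\theta$, $\cos(\theta/2)$ or $\sin(\theta/2)$, according to the sign and the parity of $d$.

By Bernstein's inequality, $|c|\ge\|c\|_\infty/2$ on a subinterval of $[0,\pi]$ of length $1/(2D)$. With $d\mu=\rho^2d\mu_0$, it follows that

$$\int c^2d\mu=x'\Sigma_dx\ge\frac1{\pi\kappa}\int_0^\pi\rho^2c^2\,d\theta\ge\frac{\|c\|_\infty^2}{C\kappa D^3}.$$

So Lemma 11 applies with $L=\log(C\kappa D^3)=o(n)$. The integral in that lemma equals $a'E[X_1'X_1]a$. Letting $n\to\infty$ and then $\eta\to0$ gives (9). ∎

**Proof of Theorem 4.** Consider the rule (3) with the true memberships, and condition on them. The group means are independent of the residuals. The residual scatter matrix has the law of a sum of independent terms $v_iv_i'$, with $G$ degrees of freedom removed. Hence Lemma 3 applies to $S=\Sigma_d^{-1/2}\hat\Sigma\Sigma_d^{-1/2}$, with $\gamma'=\gamma/(1-\varepsilon/2)<1$.

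Fix $g\ne h$ and work in whitened coordinates. The true contrast $\delta$ has norm $\Delta_{gh}\to\infty$. Its estimate is $\hat\delta=\delta+\sqrt\nu\,\xi$, where $\xi\sim N(0,I_d)$ is independent of $S$ and $\nu=(1+o_p(1))(\pi_g^{-1}+\pi_h^{-1})/N$.

Put $w=S^{-1}\hat\delta$. Apply Lemma 3 to the direction of $\delta$ and, conditionally on $\xi$, to that of $\hat\delta$. This gives

$$w'\delta=(1+o_p(1))\frac{\Delta_{gh}^2}{1-\gamma'}+O_p(\sqrt\nu\,\Delta_{gh}),\qquad\|w\|^2=(1+o_p(1))\frac{\Delta_{gh}^2+\nu d}{(1-\gamma')^3}.$$

Therefore $(w'\delta)^2/\|w\|^2\ge8(1-\gamma-\varepsilon/2-o_p(1))\mathcal E$. The independent midpoint contributes an error $o_p(\|w\|)$. So a new unit from group $g$ fails its comparison with $h$ with probability

$$\Phi\{-w'\delta/(2\|w\|)+o_p(1)\},$$

where $\Phi$ is the standard normal distribution function. A union bound over $h$ shows that (2) holds with $p_n=\exp\{-(1-\gamma-3\varepsilon/4)\mathcal E\}$. Corollary 2 finishes the proof. ∎

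**Proof of Theorem 5.** We put a prior on the covariance and bound the success probability of every estimator. Write $\Delta_1=\Delta+1$, and assume first that $\gamma>0$.

*Step 1: the prior.* Let $q=d-1$, $r=\lfloor q/2\rfloor$ and $\omega_j^0=(2j-1)\pi/q$ for $j\le r$. For large $n$, we have $m\le q$. Let $F(\omega)$ be the $T\times q$ matrix with columns $\sqrt{2/q}\cos(\omega_jt)$ and $\sqrt{2/q}\sin(\omega_jt)$, together with $(-1)^t/\sqrt q$ if $q$ is odd. Its top $q\times q$ block $F_1(\omega)$ is orthogonal at $\omega=\omega^0$.

Take $\eta=(nT\Delta)^{-C_0}$, with $C_0$ a large absolute constant, and put $\sigma=\eta^{3/2}$. Draw $\beta\sim N(0,I_r)$, and set

$$\omega=\omega^0+\eta\beta,\qquad\Sigma_T=F(\omega)F(\omega)'+\sigma^2I,\qquad\alpha_g=g\sqrt2\,\sigma\Delta_1e_d,$$

where $e_d$ is the $d$-th coordinate vector. This covariance is Toeplitz, with $\kappa\le1+T/\sigma^2$. The event $\|\beta\|\le nT$ has probability tending to one. On it, $O_*(x)$ denotes a quantity bounded by $x$ times a fixed power of $nT$.

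*Step 2: reduction to a regression.* Let $x_i$ consist of the first $q$ coordinates of $y_i$, and put $w_{it}=y_{i,q+t}+y_{it}$ for $t\le m$. The pair $(x_i,w_i)$ determines $y_i$. Let $D$ be the $m\times q$ matrix whose row $t$ is the sum of rows $q+t$ and $t$ of $F(\omega)$. It vanishes at $\omega^0$, so $D=\eta\dot D+O_*(\eta^2)$, with $\dot D$ linear in $\beta$. Given $\beta$ and the memberships,

$$\operatorname{Var}x_i=F_1F_1'+\sigma^2I,\quad\operatorname{Cov}(w_i,x_i)=DF_1'+\sigma^2[I_m,0],\quad\operatorname{Var}w_i=DD'+2\sigma^2I.$$

Thus $\operatorname{Var}x_i=I+O_*(\eta)$, and the regression matrix of $w_i$ on $x_i$ is $\eta\dot DF_1(\omega^0)'+O_*(\eta^2)$. The identity

$$I-F_1'(F_1F_1'+\sigma^2I)^{-1}F_1=\sigma^2(F_1'F_1+\sigma^2I)^{-1}$$

gives $\operatorname{Var}(w_i\mid x_i)=\sigma^2\{2I+O_*(\eta)\}$. The first diagonal entry of this matrix is the prediction error variance at period $d$. Hence $\Delta_{gh}^2\ge\Delta_1^2\{1-O_*(\eta)\}\ge\Delta^2$, and the design belongs to $\mathcal P(\Delta)$.

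Dropping all $O_*$ terms changes the law of the data by a Kullback–Leibler divergence of $O_*(\eta^2+\eta^4/\sigma^2)=O_*(\eta)=o(1)$. We may therefore work with the simplified law. Under it, the coordinates of $F_1(\omega^0)'x_i$ are i.i.d. $N(0,1)$. Write $a_{ij}$ and $\tilde a_{ij}$ for the coordinates that belong to the $j$-th cosine and sine. Define the $nm\times r$ matrix

$$X_{(i,t),j}=a_{ij}\sin(\omega_j^0t)-\tilde a_{ij}\cos(\omega_j^0t).$$

Differentiating $F$ shows that the stacked vector $\tilde w=w/(\sqrt2\sigma)$ satisfies

$$\tilde w=\Delta_1z+\sqrt{q/\eta}\,X\beta+\zeta,\qquad z_{(i,t)}=g_0(i)1\{t=1\},$$

where $\zeta\sim N(0,I)$ is independent of everything else. Integrating out $\beta$ yields

$$\tilde w\mid X,g_0\sim N(\Delta_1z,Q^{-1}),\qquad Q=\{I+(q/\eta)XX'\}^{-1}. \tag{10}$$

Direct calculation gives

$$EX'X=nmI,\qquad\|EXX'-(q/2)I\|\le m/2,\qquad\|\operatorname{Cov}(\operatorname{vec}X)\|\le m.$$

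*Step 3: part (b).* Lemma 10 applies to $X/\sqrt r$ with parameter $1/\gamma$. It gives $\|Q\|=O_p(\eta)$, and so $\Delta_1^2z'Qz\to_p0$ uniformly in $z$. In total variation, the data are therefore asymptotically independent of the memberships. For an independent guess, $\ell(\hat g)\to_p1-1/G$.

*Step 4: part (a).* For $0<\gamma<1$, apply Lemma 10 to $X'/\sqrt{nm}$. It shows that $Q$ is within $o_p(1)$ of the projection onto the orthogonal complement of the columns of $X$. It also shows that $Q_i:=Q_{(i,1),(i,1)}\to_p1-\gamma$. We may thus condition on an $X$ for which at least half of the $Q_i$ equal $1-\gamma+o(1)$. For $\gamma=0$, take instead $\Sigma_T=I$ and $\alpha_g=g\Delta_1e_1$. This gives (10) with $Q=I$.

Choose $s_i\in\{-1,1\}$ with $g_0(i)+s_i\in\{1,\dots,G\}$. Changing membership $i$ by $s_i$ changes the log likelihood by $\Delta_1L_i$, where

$$L_i=s_i(Q^{1/2}\xi)_{(i,1)}-\Delta_1Q_i/2,\qquad\xi\sim N(0,I).$$

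The function $H(\xi)=\{\sum_i\max(L_i,0)^2\}^{1/2}$ is 1-Lipschitz. For large $n$,

$$EH^2\ge\sum_iP(L_i\ge1)\ge A:=n\exp\{-(1-\gamma+\varepsilon/2)\Delta^2/8\},$$

and $A\to\infty$ by hypothesis. Since $\operatorname{Var}H\le1$, Gaussian concentration gives $P(H=0)\le e^{-(A-1)/2}$. The posterior mode can equal $g_0$ only if $H=0$. So no estimator, even a randomized one, equals $g_0$ with probability above $e^{-(A-1)/2}$.

Put $\ell_0=\exp\{-(1-\gamma+\varepsilon)\Delta^2/8\}$. At most $G!(eG/\ell_0)^{n\ell_0}=e^{o(A)}$ labelings lie within misclassification rate $\ell_0$ of $\hat g$. Guessing uniformly among them shows that

$$P\{\ell(\hat g)\le\ell_0\mid X\}\le e^{o(A)-(A-1)/2}\to0.$$

In both parts, the failure probability tends to one under the prior. Hence so does its supremum over $\mathcal P(\Delta)$. ∎

## References

[1] Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., & Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. Journal of the ACM, 67(6).

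[2] Bandeira, A. S., Boedihardjo, M. T., & van Handel, R. (2023). Matrix concentration inequalities and free probability. Inventiones Mathematicae, 234. Theorem numbers refer to arXiv:2108.06312.

[3] Bickel, P. J., & Levina, E. (2008). Regularized estimation of large covariance matrices. Annals of Statistics, 36(1).

[4] Bonhomme, S., & Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. Econometrica, 83(3).

[5] Chen, X., & Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. IEEE Transactions on Information Theory, 67(6).

[6] Chen, X., & Zhang, A. Y. (2024). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

[7] Davis, D., Díaz, M., & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[8] Giraud, C., & Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. Mathematical Statistics and Learning, 1.

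[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58.

[10] Huang, C., & Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. arXiv:2502.02580.

[11] Klartag, B., & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. Proceedings of STOC.

[12] Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. Acta Mathematica, 117.

[13] Lelarge, M., & Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. Proceedings of IEEE CAMSAP.

[14] Loubaton, P. (2016). On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices. Journal of Theoretical Probability, 29.

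[15] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. Annals of Statistics, 50(4).

[16] Nelson, E. (1973). The free Markoff field. Journal of Functional Analysis, 12.

[17] Nitzberg, R. (1980). Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing. IEEE Transactions on Aerospace and Electronic Systems, 16.

[18] Pham, G.-T., Loubaton, P., & Vallet, P. (2016). Performance analysis of spatial smoothing schemes in the context of large arrays. IEEE Transactions on Signal Processing, 64.

[19] Pillai, S. U., & Kwon, B. H. (1989). Forward/backward spatial smoothing techniques for coherent signal identification. IEEE Transactions on Acoustics, Speech, and Signal Processing, 37.

[20] Reed, I. S., Mallett, J. D., & Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. IEEE Transactions on Aerospace and Electronic Systems, 10.

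[21] Tibshirani, R., & Walther, G. (2005). Cluster validation by prediction strength. Journal of Computational and Graphical Statistics, 14(3).

[22] Zhang, Z., Kao, C., & Hwang, J. (2025). High-dimensional weighted K-means with serial dependence. University of Connecticut Department of Economics Working Paper 2025-09.
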